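# A SHORT PROOF OF A CONVERGENCE THEOREM FOR CONTINUOUS DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex function on a Banach space which is Lipschitz on bounded sets and has a sharp minimum. Aizicovici, Reich and Zaslavski proved that the trajectories starting in a prescribed ball converge uniformly to the minimizer for an open dense set of descent fields, in the space of such fields which are Lipschitz on bounded sets. We give a short, self-contained proof of their theorem, based on a single convexity inequality. It also yields an exponential rate.

*2020 Mathematics Subject Classification.* 34G20, 47J35, 90C25.

*Key words and phrases.* Convex function; descent method; open dense set; sharp minimum.

## 1. Introduction and preliminaries

A continuous descent method seeks the minimum of a convex function $f$ by following a vector field along which $f$ does not increase. Such a method can fail, as the zero field shows, so one asks whether it succeeds for most fields. Results of this kind, in the sense of Baire category, were obtained by Reich and Zaslavski [6] for discrete methods and by Aizicovici, Reich and Zaslavski [1, 2] for continuous ones. When $f$ is Lipschitz on bounded sets and has a sharp minimum, and the initial points lie in a fixed ball, the latter authors found an *open* dense set of successful fields [3, Theorem 1.6].

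The purpose of this note is to simplify the proof of that theorem. The proof in [3] uses a global existence theorem, the absolute continuity of $f$ along trajectories, a chain rule and two perturbation lemmas, all imported from [1, 2]. It controls error terms through the subadditivity and Lipschitz continuity of the directional derivative, and concludes by contradiction.

We proceed from the definitions. A perturbed field is written as a descent field plus a pull towards a target point. Both the perturbation of the field and the Taylor remainder of a trajectory are absorbed by moving the target, so neither appears as an error term. One application of convexity (Lemma 2.1) then shows that the approximating fields are admissible, that $f$ does not increase along trajectories, and that it decays exponentially. No existence theorem, integration or calculus of directional derivatives is required.

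We retain from [2, 3] the approximating fields $V_\gamma$, and from [3] the idea of taking neighborhoods of these fields in which sharpness dominates the perturbation. Fields of the form "target minus position" are familiar from continuous Frank–Wolfe dynamics (see, for instance, [4]), and the persistence of exponential stability under perturbations vanishing at the equilibrium is classical [5, Section 9.1]. The exponential rate is not stated in [3], although it can also be deduced from Lemma 2.5 there.

We now fix the setting. Let $(X,\|\cdot\|)$ be a Banach space and write $B(r)=\{z\in X:\|z\|\le r\}$. Throughout, $f:X\to\mathbb R$ is a convex function with the following properties:

* **(A1)** the restriction of $f$ to each bounded set is Lipschitz;
* **(A2)** for some $\bar x\in X$ and $\Delta>0$, we have $f(z)\ge f(\bar x)+\Delta\|z-\bar x\|$ for all $z\in X$.

These are conditions C(iv) and C(v) of [3]; the remaining conditions C(i)–C(iii) there follow from (A2). Subtracting a constant, we assume that $f(\bar x)=0$, so that

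$$f(z)\ge\Delta\|z-\bar x\|,\quad z\in X. \tag{1.1}$$

For $z,u\in X$, $A:X\to X$ and $r>0$, write

$$f^0(z,u)=\lim_{h\to0^+}\frac{f(z+hu)-f(z)}{h},\qquad \operatorname{Lip}(A,r)=\sup_{\substack{y,z\in B(r)\\ y\ne z}}\frac{\|Ay-Az\|}{\|y-z\|}.$$

As in [3], the space $\mathcal A_1$ consists of the fields $V:X\to X$ with $\operatorname{Lip}(V,r)<\infty$ for every $r>0$ and $f^0(z,Vz)\le0$ for every $z\in X$. A neighborhood base at $V$ is formed by the sets

$$\Big\{W\in\mathcal A_1:\ \operatorname{Lip}(W-V,r)\le\epsilon,\ \sup_{z\in B(r)}\|Wz-Vz\|\le\epsilon\Big\},\quad r,\epsilon>0.$$

The next fact is [3, Proposition 1.5], where it is obtained by solving the differential equation. It follows directly from sharpness.

**Proposition 1.1.** *Every $V\in\mathcal A_1$ vanishes at $\bar x$.*

*Proof.* By (1.1), $\Delta\|V\bar x\|\le\lim_{h\to0^+}h^{-1}f(\bar x+hV\bar x)=f^0(\bar x,V\bar x)\le0$. $\square$

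The following theorem is [3, Theorem 1.6], supplemented by a rate. We establish two lemmas in Section 2 and deduce the theorem in Section 3.

**Theorem 1.2.** *Let the convex function $f$ satisfy* (A1) *and* (A2), *and let $M_0>0$. There are an open everywhere dense set $\mathcal F\subset\mathcal A_1$ and a number $R>0$ with the following property. For each $U\in\mathcal F$ one can find a neighborhood $\mathcal U$ of $U$ in $\mathcal A_1$ and a number $\gamma>0$ such that, whenever $W\in\mathcal U$ and $x\in C^1([0,\infty);X)$ satisfy*

$$x'(t)=Wx(t),\quad t\ge0,\qquad \|x(0)\|\le M_0, \tag{1.2}$$

*we have*

$$\|x(t)-\bar x\|\le Re^{-\gamma t/2},\quad t\ge0. \tag{1.3}$$

*In particular, for each $\epsilon>0$ we have $\|x(t)-\bar x\|\le\epsilon$ for all $t\ge T_\epsilon$, where $T_\epsilon=(2/\gamma)\ln(1+R/\epsilon)$ depends on neither $W$ nor $x$.*

## 2. Auxiliary results

For a real function $g$, put $D^+g(t)=\limsup_{h\to0^+}[g(t+h)-g(t)]/h$.

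**Lemma 2.1.** *Let $x\in C^1([0,\infty);X)$, $t\ge0$ and $z=x(t)$. Suppose that*

$$x'(t)=v+\gamma(y-z),$$

*where $v,y\in X$, $\gamma>0$ and $f^0(z,v)\le0$. Then*

$$D^+(f\circ x)(t)\le\gamma\big(f(y)-f(z)\big).$$

*Proof.* For $0<h<1/\gamma$, define $y_h$ by the equation

$$x(t+h)=(1-\gamma h)(z+hv)+\gamma h\,y_h. \tag{2.1}$$

Then

$$y_h=z+hv+\frac1\gamma\Big(\frac{x(t+h)-z}{h}-v\Big)\to y\quad\text{as }h\to0^+.$$

Since (2.1) is a convex combination,

$$\frac{f(x(t+h))-f(z)}{h}\le(1-\gamma h)\,\frac{f(z+hv)-f(z)}{h}+\gamma\big(f(y_h)-f(z)\big).$$

Now let $h\to0^+$, using $f^0(z,v)\le0$ and the continuity of $f$. $\square$

The second lemma is a standard form of Gronwall's inequality. We include its proof for completeness.

**Lemma 2.2.** *Let $\alpha\ge0$ and let $g:[0,\infty)\to\mathbb R$ be continuous, with $D^+g\le-\alpha g$ everywhere. Then $g(t)\le e^{-\alpha t}g(0)$ for all $t\ge0$.*

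*Proof.* For $\eta>0$, the continuous function $G(s)=e^{\alpha s}g(s)-\eta s$ satisfies $D^+G\le-\eta$. Its minimum over $[0,t]$ can therefore be attained only at $t$. Thus $G(t)\le G(0)$, and we let $\eta\to0^+$. $\square$

## 3. Completion of the proof of Theorem 1.2

Using (A1), choose $R>0$ such that $f\le\Delta R$ on $B(M_0)$. Put $r=\|\bar x\|+R$, and let $L\ge\Delta$ be a Lipschitz constant of $f$ on $B(r)$.

Given $V\in\mathcal A_1$ and $\gamma>0$, every $W\in\mathcal A_1$ can be written as

$$Wz=Vz+\gamma(Pz-z),\quad\text{where } Pz:=z+\gamma^{-1}(Wz-Vz). \tag{3.1}$$

Define

$$\mathcal U(V,\gamma)=\Big\{W\in\mathcal A_1:\operatorname{Lip}(P,r)<\frac{\Delta}{2L}\Big\},\qquad \mathcal F=\bigcup_{V\in\mathcal A_1,\ \gamma>0}\mathcal U(V,\gamma).$$

These sets are open, because replacing $W$ by $\widetilde W$ changes $\operatorname{Lip}(P,r)$ by at most $\gamma^{-1}\operatorname{Lip}(W-\widetilde W,r)$.

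To see that $\mathcal F$ is dense, let $V\in\mathcal A_1$. The constant target $P\equiv\bar x$ corresponds to the field

$$V_\gamma z=Vz+\gamma(\bar x-z),$$

which is Lipschitz on bounded sets. Lemma 2.1, applied at $t=0$ to the curve $t\mapsto z+tV_\gamma z$ with $v=Vz$ and $y=\bar x$, gives $f^0(z,V_\gamma z)\le-\gamma f(z)\le0$. Hence $V_\gamma\in\mathcal U(V,\gamma)\subset\mathcal F$. Since $V_\gamma-V$ is $\gamma$ times a fixed Lipschitz mapping, $V_\gamma\to V$ as $\gamma\to0^+$.

Finally, let $U\in\mathcal F$ and take for $\mathcal U$ any set $\mathcal U(V,\gamma)$ containing $U$. Let $W\in\mathcal U$, let $x$ satisfy (1.2), and put $g=f\circ x$. Lemma 2.1 with $v=Wx(t)$ and $y=x(t)$ gives $D^+g\le0$, so $g\le g(0)\le\Delta R$ by Lemma 2.2. By (1.1), each point $z=x(t)$ lies within distance $R$ of $\bar x$, and hence in $B(r)$.

Proposition 1.1 shows that $P\bar x=\bar x$, whence

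$$\|Pz-\bar x\|\le\frac{\Delta}{2L}\|z-\bar x\|\le R.$$

Thus $Pz\in B(r)$ as well, and by (1.1),

$$f(Pz)\le L\|Pz-\bar x\|\le\frac{\Delta}{2}\|z-\bar x\|\le\frac12 f(z).$$

In view of (3.1), Lemma 2.1 with $v=Vz$ and $y=Pz$ now gives $D^+g\le-\gamma g/2$. By (1.1) and Lemma 2.2,

$$\Delta\|x(t)-\bar x\|\le g(t)\le e^{-\gamma t/2}g(0)\le\Delta Re^{-\gamma t/2},\quad t\ge0.$$

This is (1.3), and Theorem 1.2 follows. $\square$
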